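# Instance-Optimal Online Adaptation to Label Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier often has to follow drifting class proportions from unlabeled data. Existing guarantees for this problem are worst-case rates that require an invertible confusion matrix. We characterize the minimax regret of every instance, with no assumption of invertibility, convexity, smoothness or calibration. With $M$ classes and $T$ rounds, the average static regret lies between the offline minimax risk $r_T$ and $O(M\log T)\,r_T$, and the factor $M\log T$ cannot be improved. The dynamic regret is given, up to a factor $O((M+\log T)\log T)$, by a local two-point modulus, and this bound is attained without knowing the amount of drift. Finally, a single efficient re-weighting algorithm, whose weights depend on neither the loss nor the hypothesis class, attains the static rate of every instance up to a factor polynomial in $M$ and $\log T$.

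## 1 Introduction

A classifier is trained once, but the population it serves keeps changing. Under *label shift*, the class proportions move while the class-conditional laws stay fixed, as when a disease becomes more common but keeps its symptoms. If the proportions move only once, they can be estimated from an unlabeled batch and the classifier can be re-weighted [2, 3].

Wu, Guo, Su and Weinberger [1] posed the online problem, in which the proportions change every round and no label is revealed. They obtained average regret $O(T^{-1/2})$ against the best fixed classifier. Later work [4, 5] reached $\tilde O((V/T)^{1/3}+T^{-1/2})$ against the best classifier of each round, where $V$ is the total drift. These bounds need an invertible confusion matrix and a convex or Lipschitz loss, and they are optimal only in the worst case. They do not say how well one can adapt on a given problem, or how much harder continual drift is than a single shift.

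We answer both questions for arbitrary class-conditional laws, hypothesis classes and bounded losses.

- **The price of going online is $\Theta(M\log T)$.** On every instance, the minimax static regret is at most $O(M\log T)$ times the offline minimax risk (Theorem 2). On some instances, every learner pays this factor (Theorem 5).
- **One modulus governs dynamic regret.** It gives nearly matching upper and lower bounds for every instance and every drift budget, and the learner need not know the budget (Theorem 3).
- **One efficient algorithm serves all losses and classes.** Its re-weighting vectors give near-minimax static regret for all of them at once, even when the class proportions are not identifiable (Theorem 4).

All proofs are in the appendix.

## 2 Problem Setting

Let $M,T\ge2$, let $\Delta$ be the simplex in $\mathbb R^M$, and write $|u|=\|u\|_1$. Quotients and inequalities of vectors are coordinatewise. We use $C$ for absolute constants.

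**Classifiers.** Fix class-conditional laws, a loss with values in $[0,1]$ and a class $\mathcal H$. The *risk vector* $a$ of a classifier lists its expected loss on each class, so its risk under a label distribution $q$ is $\langle a,q\rangle$. Let $\mathcal A\subseteq[0,1]^M$ be the closed convex hull of the risk vectors of $\mathcal H$. A random choice of classifier realizes any point of $\mathcal A$ to any accuracy, so we let the learner play points of $\mathcal A$. Define
$$\Phi(u)=\min_{a\in\mathcal A}\langle a,u\rangle,\qquad u\in\mathbb R^M .$$
This function is concave and positively homogeneous. A minimizer $a(u)$ is a *best response*. For the 0-1 loss and all classifiers, the best response to $\pi\in\Delta$ is the re-weighted rule $\arg\max_y \pi_yQ_0(y\mid x)/Q_0(y)$, where $Q_0$ is the training distribution.

**Feedback.** The learner adapts using a fixed function $o$ of the feature $x$. This may be $x$ itself or the prediction of a base classifier. Let $p_i$ be the density of $o$ in class $i$ with respect to the average of the $M$ laws, so that $\sum_ip_i=M$. Put $p=(p_1,\dots,p_M)$ and $p_u=\langle u,p\rangle$. An *instance* is a pair $(\mathcal A,p)$. As in the analysis of [1], it is known to the learner.

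**Offline label shift.** The learner sees $n$ independent draws from $p_q$ and outputs $\hat a\in\mathcal A$. The minimax excess risk is
$$r_n=\inf_{\hat a}\sup_{q\in\Delta}\ \mathbb E\langle\hat a,q\rangle-\Phi(q).$$

**Online label shift.** Nature fixes $q_1,\dots,q_T\in\Delta$. In round $t$ the learner picks $a_t\in\mathcal A$, nature draws $y_t\sim q_t$, and the learner sees only $o_t\sim p_{y_t}$. The static and dynamic regrets are
$$\mathrm{Reg}=\frac1T\sum_t\mathbb E\langle a_t,q_t\rangle-\Phi\Big(\frac1T\sum_tq_t\Big),\qquad 
\mathrm{DReg}=\frac1T\sum_t\big(\mathbb E\langle a_t,q_t\rangle-\Phi(q_t)\big).$$
Let $R_T$ be the minimax value of $\mathrm{Reg}$. For $V\in[0,2T]$, let $D_T(V)$ be the minimax value of $\mathrm{DReg}$ over sequences with $\sum_{t<T}|q_{t+1}-q_t|\le V$.

## 3 Reduction to Offline Adaptation

The reduction in [1] uses an unbiased estimate of $q_t$, which need not exist. We instead compare the cost of not knowing $q_t$ with the information that one observation gives about it.

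**A two-point modulus.** For $u,v\ge0$ let
$$J(u,v)=\Phi\Big(\frac{u+v}2\Big)-\frac{\Phi(u)+\Phi(v)}2,\qquad H^2(u,v)=\int(\sqrt{p_u}-\sqrt{p_v})^2 .$$
The gap $J$ is the cost of serving both $u$ and $v$ with one classifier. The Hellinger distance $H$ measures how well unlabeled data separate them. In the spirit of Donoho and Liu [7], define
$$\omega(n,\delta)=\max\{J(u,v):u,v\in\Delta,\ H^2(u,v)\le1/n,\ |u-v|\le\delta\},\qquad\omega(n)=\omega(n,2).$$
Put $\kappa_m=2\lceil\log_2\min(m,M)\rceil$.

**Theorem 1.** *For every $n\ge1$ we have $\omega(n)\le8r_n$. Moreover, let $v\in\Delta$ be random with at most $m$ values, all within distance $\delta$ of one another, and let $o\sim p_v$ given $v$. Then*
$$\Phi(\mathbb Ev)-\mathbb E\Phi(v)\le\omega(n,\delta)\big(\kappa_m+4n\,I(v;o)\big),\tag{1}$$
*where $I$ is mutual information. If $\delta\le1/n$, the information term can be dropped.*

With observed labels and without the term $\kappa_m$, an inequality of this form expresses mixability of the loss [8]. Theorem 1 thus says that every instance is approximately mixable, with constants set by its offline risk.

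If $\omega(T)=0$, then (1) shows that $\Phi$ is linear on $\Delta$, so one classifier is optimal in every round. We assume from now on that $\omega(T)>0$.

## 4 Online Adaptation Algorithms

The first algorithm gives the sharp bounds. The second is computationally efficient.

### 4.1 Algorithm 1: Follow The Least Favorable Belief

The algorithm is a multiscale form of the belief maximization of Xu and Zeevi [9], which builds on [10]. It uses fixed-share updates [11] and a weighted conditional entropy on a tree, as in [12].

**Scenario trees.** Consider a finite rooted tree. Each leaf $s$ carries a comparator $a^s\in\mathcal A$ and a polytope $P_s\subseteq\Delta$ that contains a strictly positive vector. Each inner node $\alpha$ has $d_\alpha$ children. It carries an integer $n_\alpha\ge1$ and a bound $\delta_\alpha$ on the diameter of the union of the polytopes below it. Put
$$\omega_\alpha=\omega(n_\alpha,\delta_\alpha),\qquad\gamma_\alpha=4n_\alpha\omega_\alpha,\qquad\sigma_s=\sum_{\alpha\text{ above }s}\kappa_{d_\alpha}\omega_\alpha .$$

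A *scenario* is a pair $(s,q)$ with $q$ a vertex of $P_s$. Let $N$ be the number of scenarios. A *belief* $\nu$ is a positive distribution on scenarios, extended to a joint law by drawing $o\sim p_q$. Each inner node stores a distribution $\mu_t$ on its children, initially uniform. Summing over the edges $\alpha\to\alpha'$ on the path to $s$, define
$$g_{t,\nu}(s,o)=\sum_{\alpha\to\alpha'}\gamma_\alpha\log\frac{\nu(\alpha'\mid\alpha,o)}{\mu_t(\alpha')},\qquad
\Gamma_t(\nu)=\Phi(\mathbb E_\nu q)-\mathbb E_\nu\big[\langle a^s,q\rangle+\sigma_s+g_{t,\nu}(s,o)\big].$$

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Let $\nu_t$ maximize the concave function $\Gamma_t(\nu)+\frac{\omega(T)}N\sum_{(s,q)}\log\nu(s,q)$.
> 2. Play a best response $a_t$ to $\mathbb E_{\nu_t}q$ that satisfies the first-order optimality condition of this problem.
> 3. Observe $o_t$. On every edge set $\mu_{t+1}(\alpha')=(1-\frac1T)\,\nu_t(\alpha'\mid\alpha,o_t)+\frac1{Td_\alpha}$.

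**The tree.** Let $\mathbb B(c,\rho)=\{q\in\Delta:|q-c|\le\rho\}$. Let $a^c\in\mathcal A$ minimize the largest excess risk over $\mathbb B(c,\frac1{2T})$. A $\rho$-net means a maximal $\rho$-separated subset.

- The *static tree* has one inner node, with $(n,\delta)=(T,2)$. For each $c$ in a $\frac1{2T}$-net of $\Delta$, it has a leaf with comparator $a^c$ and polytope $\Delta$.
- The *tracking tree* for a guess $\hat V$ has depth $k_*=\lceil\log_24T\rceil$ and radii $\rho_k=2^{1-k}$. Each node has a center $c\in\Delta$, arbitrary at the top. At depth $k<k_*$, the centers of its children form a $\rho_k/4$-net of $\mathbb B(c,\rho_k)$. Its parameters are $\delta_k=4\rho_k$ and $n_k=\min\{T,\lceil T\delta_k/\hat V\rceil\}$, with $n_k=T$ if $\hat V=0$. A leaf has comparator $a^c$ and polytope $\mathbb B(c,\rho_{k_*})$.

We run Algorithm 1 on the tree whose root has $(n,\delta)=(T,2)$ and whose subtrees are the static tree and the tracking trees for $\hat V\in\{0\}\cup\{2^j/T:0\le j\le\log_22T^2\}$. The concave program has $T^{O(M)}$ variables.

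**Theorem 2 (Static regret).** *On every instance, Algorithm 1 has $\mathrm{Reg}\le CM\log T\cdot\omega(T)$. Consequently*
$$r_T\le R_T\le CM\log T\cdot r_T .$$
*If $2\le|\mathcal H|<\infty$, then also $R_T\le C\log|\mathcal H|\cdot r_T$.*

For dynamic regret, consider a nature that holds the label distribution fixed for $n$ rounds at a time. It can afford jumps of size $nV/T$. This suggests the quantity
$$\Omega(V)=\max\Big\{\omega(T),\ \max_{1\le n<T}\omega(n,nV/T)\Big\}.$$
The next theorem shows that no pattern of drift is much harder than switching between two distributions.

**Theorem 3 (Dynamic regret).** *On every instance and for every $V$,*
$$\tfrac18\,\Omega(V)\le D_T(V)\le C(M+\log T)\log T\cdot\Omega(V).$$
*Algorithm 1 attains the upper bound for all $V$ simultaneously.*

### 4.2 Algorithm 2: Follow The Centered History

Follow The History [1] best-responds to a sum of unbiased estimates of the labels. Algorithm 2 also keeps such a sum $\theta$, but it regularizes the estimates, as [13] does offline, and perturbs the sum, as in [14]. Regularization creates bias. The algorithm pays for this bias by slowly raising the weight of new observations.

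Set $\lambda=100M$, $\Lambda=100M\lambda$, $\bar T=4\Lambda MT$ and $\tau=1/(4M\log\bar T)$. For $z>0$ let $\mathcal I_z=\int pp^\top/p_z$ be the Fisher information. The *center* of $\theta\ge0$ is
$$\mathsf c(\theta)=\arg\max_{z>0}\ \int p_\theta\log p_z-|z|+\Lambda\sum_i\log z_i .$$
This is the likelihood fit of [2], with pseudo-counts. The *progress* of a state $(\theta,z)$ is
$$B(\theta,z)=\sum_i(\log z_i+d_i-2d_i^2),\qquad d=\theta/z-\mathbf 1 .$$

> **Algorithm 2.** Start from $\theta=z=\mathsf c(0)=\Lambda\mathbf 1$. For $t=1,\dots,T$:
> 1. Set $G=\mathcal I_z+\lambda\,\mathrm{diag}(z)^{-2}$ and $w=1/(1-\tau B(\theta,z))$.
> 2. Draw $U,U'$ independently and uniformly from $[-\frac12,\frac12]^M$, and set $\xi=G^{-1/2}(U+U')$.
> 3. Output the re-weighting vector $\pi_t=(\theta+\xi)/|\theta+\xi|$ and play $a_t=a(\pi_t)$.
> 4. Observe $o_t$. Set $\hat q=G^{-1}p(o_t)/p_z(o_t)$ and $\theta\leftarrow\theta+w\hat q$.
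> 5. If $\|\theta/z-\mathbf 1\|_2>0.01$, set $z\leftarrow\mathsf c(\theta)$ and then $\theta\leftarrow z$.

When $o$ is a predicted label, the integrals are sums over the confusion matrix. A round then costs $M\times M$ linear algebra, at most one smooth concave maximization in $M$ variables, and one best response. We treat these operations as exact.

**Theorem 4 (One algorithm for all losses and classes).** *The vectors $\pi_t$ do not depend on $\mathcal A$. On every instance, Algorithm 2 satisfies*
$$\mathrm{Reg}\le CM^{18}\log^6(MT)\,\big(r_T+1/T\big).$$

The exponents are not optimized. The term $1/T$ does not affect the rate on a fixed instance, because (1) gives $8r_T\ge J(u,v)/(2+3T)$ for all $u,v\in\Delta$.

## 5 Examples

**When adaptation is possible.** By compactness, $\omega(n)$ decreases to $\max\{J(u,v):u,v\in\Delta,\ p_u=p_v\}$. Hence $R_T\to0$ if and only if any two label distributions with the same feedback law share an optimal point of $\mathcal A$. This is the exact replacement for invertibility of the confusion matrix.

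**Slow and fast rates.** Suppose that $\int|p_u-p_v|\ge\sigma|u-v|$ and $J(u,v)\le L|u-v|^s$ on $\Delta$. Since $\int|p_u-p_v|\le2H(u,v)$,
$$\omega(T)\le L\Big(\frac2{\sigma\sqrt T}\Big)^s,\qquad\Omega(V)\le L\max\Big\{\frac2{\sigma\sqrt T},\Big(\frac{4V}{\sigma^2T}\Big)^{1/3}\Big\}^s .$$
We always have $J(u,v)\le\frac12\langle a(u)-a(v),v-u\rangle$. So $s=1$ is always allowed, which gives the known dependence on $T$ and $V$ without any regularity of the loss.

The analysis of Follow The History in [1] assumes, in its exact case, that re-weighting is a Lipschitz best response. This gives $s=2$. Under those assumptions the static regret is therefore $\tilde O(1/T)$, and the dynamic regret is $\tilde O((V/T)^{2/3}+1/T)$.

**An instance that pays the full price.** The factor in Theorem 2 is exact up to a constant.

**Theorem 5.** *For all $M\ge2$ and $T\ge M^C$, there is an instance with the 0-1 loss for which*
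$$r_T\le\frac{14}T\qquad\text{and}\qquad R_T\ge\frac{M\log T}{CT}.$$

The instance has about $M/2$ parameters. Any single label distribution makes only a bounded number of them hard to learn. A drifting distribution makes them hard in turn, over many cycles.

## 6 Related Work

Offline label shift is usually corrected by maximum likelihood [2] or by inverting the confusion matrix [3, 13]. Wu et al. [1] introduced the online problem and asked about relaxing their convexity assumption. Bai et al. [4] bounded dynamic regret for convex losses. Baby et al. [5] did so for Lipschitz losses and proved a matching worst-case lower bound. The static problem is also a sequential compound decision problem, for which $T^{-1/2}$ rates under linear independence are classical [16].

The closest work is that of Frongillo, Luo, Mehta and Schneider [6], building on [17]. With labels *observed*, they give one loss-independent algorithm whose regret is within $O(M\log T)$ of the i.i.d. regret $L_F(T)$ for every proper loss. In that setting their factor is better than the one in Theorem 4, and they allow unbounded losses. Their algorithm runs on exact label counts, and they consider static regret. They exhibit a gap of $M$ for their own algorithm and, separately, a gap of $\log T$ between $L_F(T)$ and the minimax regret. The instance of Theorem 5 reveals its labels and has $L_F(T)\le14$, so the full product $M\log T$ is necessary in their characterization too.

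Our problem is also a partial monitoring game. For finitely many actions, Lattimore [18] showed that the adversarial and stochastic regrets have the same exponent in $T$. Foster, Rakhlin, Sekhari and Sridharan [19] bound adversarial regret by a convexified decision-estimation coefficient, with lower bounds that require observed rewards. Turning an inequality like (1) into a static regret bound is the method of [9, 10, 19]. What is new here is the bound by the offline risk with its exact factor, the characterization of dynamic regret, and Algorithm 2.

## 7 Conclusion

The difficulty of online label shift is determined by pairs of label distributions that look alike in unlabeled data but need different classifiers. Against a fixed comparator, continual drift costs at most a factor of order $M\log T$ more than a single shift, and sometimes that much.

Our results are theoretical and assume known class-conditional laws. Algorithm 1 is exponential in $M$. Algorithm 2 covers static regret only, and its polynomial factor is too large to be a practical guarantee. An efficient algorithm that matches Theorem 3 remains open.

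## A Proofs in Section 3

We use standard facts about $H^2$. It is positively homogeneous, and $H^2(u+x,v+x)\le H^2(u,v)\le|u-v|$ for $x\ge0$. It satisfies $H^2\le\int(p_u-p_v)^2/(p_u+p_v)\le2H^2$. On $\Delta$ it is at most the Kullback–Leibler divergence.

**Lemma 1 (Le Cam).** *Let $u,v\in\Delta$ satisfy $H^2(u,v)\le1/n$, and let $q$ be uniform on $\{u,v\}$. Any rule that sees at most $n$ draws from $p_q$ has expected excess risk at least $J(u,v)/8$.*

*Proof.* The excess risks of any $a$ at $u$ and $v$ are nonnegative, and their average is at least $J(u,v)$. The two product densities have Hellinger affinity at least $(1-\frac1{2n})^n\ge\frac12$. The integral of their minimum is at least half the squared affinity, hence at least $\frac18$. ∎

**Proof of Theorem 1.** Lemma 1 gives $\omega(n)\le8r_n$.

Let $\mathrm{Ent}(q)=-\int p_q\log p_q$, so that $I(v;o)=\mathrm{Ent}(\mathbb Ev)-\mathbb E\,\mathrm{Ent}(v)$. For $u,u'\in\Delta$ with midpoint $\bar u$,
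$$\mathrm{Ent}(\bar u)-\tfrac12\mathrm{Ent}(u)-\tfrac12\mathrm{Ent}(u')\ge\tfrac12H^2(u,\bar u)+\tfrac12H^2(u',\bar u)\ge\tfrac14H^2(u,u').$$
Write $\omega=\omega(n,\delta)$. Fix $\gamma>4n\omega$, or take $\gamma=0$ if $\delta\le1/n$. Put $f=\Phi-\gamma\,\mathrm{Ent}$.

Take $u_0,u_1$ in the convex hull of the values of $v$. Let $u_s=(1-s)u_0+su_1$ and
$$\psi(s)=f(u_s)-(1-s)f(u_0)-sf(u_1).$$
We claim that $\psi\le2\omega$. Let $s$ maximize $\psi$ on $[0,1]$, and assume by symmetry that $s\le\frac12$. For $0\le h\le s$,
$$0\le\psi(s)-\frac{\psi(s-h)+\psi(s+h)}2\le J(u_{s-h},u_{s+h})-\frac\gamma4H^2(u_{s-h},u_{s+h}).\tag{2}$$
Suppose that $H^2(u_0,u_{2s})>1/n$, which can happen only if $\delta>1/n$. By continuity, some $h$ makes the squared distance in (2) equal to $1/n$. The right side is then at most $\omega-\gamma/(4n)<0$, a contradiction. So $H^2(u_0,u_{2s})\le1/n$, and (2) with $h=s$ gives $\psi(s)-\frac12\psi(2s)\le\omega$. Since $\psi(2s)\le\psi(s)$, the claim follows.

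Now split the support of $v$ into halves repeatedly, as is usual for approximately convex functions [20]. This gives $f(\mathbb Ev)-\mathbb Ef(v)\le2\omega\lceil\log_2m\rceil$. Among all laws on these values with the same mean, $\mathbb Ef(v)$ is minimized at an extreme point, which has at most $M$ atoms. So we may replace $m$ by $\min(m,M)$. Letting $\gamma\downarrow4n\omega$ proves (1), and $\gamma=0$ gives the last assertion. ∎

## B Proofs in Section 4.1

Fix leaves $s_1,\dots,s_T$. A *run* of an edge $\alpha\to\alpha'$ is a maximal time interval on which the path to $s_t$ uses that edge.

**Lemma 2.** *On any scenario tree, if $q_t\in P_{s_t}$ for all $t$, then Algorithm 1 satisfies*
$$\sum_t\mathbb E\langle a_t-a^{s_t},q_t\rangle\le T\omega(T)+\sum_t\sigma_{s_t}+\sum_{\rm runs}\gamma_\alpha\big(1+\log(Td_\alpha)\big).$$
*For runs that start at $t=1$, $Td_\alpha$ can be replaced by $d_\alpha$.*

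*Proof.* We first show that $\Gamma_t(\nu)\le0$ for every belief. Let $m_\alpha=\mathbb E_\nu[q\mid\alpha]$. Given a child $\alpha'$ of $\alpha$, the observation has density $p_{m_{\alpha'}}$. The mutual information between $\alpha'$ and $o$ given $\alpha$ is at most the expected divergence of the posterior from any fixed law. Theorem 1 therefore gives
$$\Phi(m_\alpha)-\mathbb E_\nu[\Phi(m_{\alpha'})\mid\alpha]\le\kappa_{d_\alpha}\omega_\alpha+\gamma_\alpha\,\mathbb E_\nu\Big[\log\frac{\nu(\alpha'\mid\alpha,o)}{\mu_t(\alpha')}\,\Big|\,\alpha\Big].$$
Multiply by $\nu(\alpha)$ and sum over inner nodes. The left side telescopes to $\Phi(\mathbb E_\nu q)-\mathbb E_\nu\Phi(m_s)$. Since $\Phi(m_s)\le\langle a^s,m_s\rangle$, we get $\Gamma_t(\nu)\le0$.

Next we use the optimality of $\nu_t$. Let $\nu(\alpha,o)$ be the sum of $\nu(s,q)p_q(o)$ over the scenarios below $\alpha$. For each belief it is bounded above and away from zero, because each $P_s$ contains a positive vector. We have
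$$\mathbb E_\nu g_{t,\nu}=\sum_{\alpha\to\alpha'}\gamma_\alpha\int\nu(\alpha',o)\log\frac{\nu(\alpha',o)}{\nu(\alpha,o)\mu_t(\alpha')}.$$
This is bounded, and it is convex in $\nu$ by joint convexity of $x\log(x/y)$. Its partial derivative in $\nu(s,q)$ is $\int p_q(o)\,g_{t,\nu}(s,o)$. The barrier makes the maximizer interior, and the supergradients of $\Phi$ are the best responses. So there are a best response $a_t$ and a multiplier $\chi$ such that, for every scenario,
$$\langle a_t-a^s,q\rangle-\sigma_s-\int p_q(o)\,g_{t,\nu_t}(s,o)+\frac{\omega(T)}{N\nu_t(s,q)}=\chi .$$
Averaging under $\nu_t$ gives $\chi=\Gamma_t(\nu_t)+\omega(T)\le\omega(T)$. Drop the positive barrier term and extend from vertices to $P_s$ by linearity. This yields
$$\mathbb E\langle a_t-a^{s_t},q_t\rangle\le\omega(T)+\sigma_{s_t}+\mathbb E\,g_{t,\nu_t}(s_t,o_t).$$

Finally, $\nu_t(\alpha'\mid\alpha,o_t)\le\min\{1,\frac T{T-1}\mu_{t+1}(\alpha')\}$. Over a run that starts at $t_0$, the logarithms in $g$ thus sum to at most $1+\log(1/\mu_{t_0}(\alpha'))$. It remains to note that $\mu_{t_0}(\alpha')\ge1/(Td_\alpha)$ and $\mu_1(\alpha')=1/d_\alpha$. ∎

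The comparators satisfy
$$\langle a^c,q\rangle-\Phi(q)\le\kappa_M\,\omega(T)\qquad\text{for all }q\in\mathbb B(c,\tfrac1{2T}).\tag{3}$$
Indeed, excess risk is convex in $q$, so it suffices to check vertices. By the minimax theorem, the least possible maximum over vertices is the largest value of $\Phi(\mathbb Ev)-\mathbb E\Phi(v)$ over random vertices $v$. The last assertion of Theorem 1 bounds this value.

**Proof of Theorem 2.** Choose a net point $c$ within $\frac1{2T}$ of $\frac1T\sum_tq_t$, and let every $s_t$ be its leaf in the static tree. There are two runs. Their nodes have $\gamma_\alpha=4T\omega(T)$ and degrees at most $C\log T$ and $(1+4T)^M$. Lemma 2 and (3) give $\mathrm{Reg}\le CM\log T\cdot\omega(T)$, and $\omega(T)\le8r_T$.

For finite $\mathcal H$, use the static tree alone, with one leaf for each classifier. Lemma 2 gives $\mathrm{Reg}\le(5+\kappa_{|\mathcal H|}+4\log|\mathcal H|)\,\omega(T)$.

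To see that $r_T\le R_T$, run an online learner on i.i.d. data and output $a_t$ for a uniformly random $t$. ∎

**Proof of Theorem 3.** *Lower bound.* We use the block construction of [21]. Take a pair $u,v$ that attains $\omega(n,nV/T)$. Cut time into $\lceil T/n\rceil$ blocks of length at most $n$, and choose $u$ or $v$ independently and uniformly on each. There are at most $T/n$ changes, so the variation is at most $V$. By Lemma 1, each round costs at least $J(u,v)/8$. A single block gives $\omega(T)/8$ in the same way.

*Upper bound.* Let $\hat V$ be the largest guess not exceeding $V$. Either $V\le2\hat V$, or $\hat V=0$ and $V<1/T$. Every inner node of its tracking tree has $\omega_\alpha\le\Omega(V)$, since either $n_k=T$ or $\delta_k\le n_kV/T$. The diameter bounds $\delta_k$ are valid because the radii halve. By volume comparison, the degrees are at most $9^M$.

Define $s_t$ through its centers $c_0,\dots,c_{k_*}$. At $t=1$, choose them from the top down so that $|q_1-c_k|\le\rho_k/2$ for $k\ge1$. Keep them as long as $q_t\in\mathbb B(c_k,\rho_k)$ for all $k$. Otherwise let $j\ge1$ be the smallest depth where this fails, and choose $c_j,\dots,c_{k_*}$ again so that $|q_t-c_k|\le\rho_k/2$. The nets make these choices possible.

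Between a choice of $c_j$ and a failure at depth $j$, the sequence moves by more than $\rho_j/2$. So $j$ is the smallest failing depth at most $2V/\rho_j$ times. Summing over $j\le k+1$, the edges that leave depth $k$ have
$$N_k\le\min\{T,\ 1+32V/\delta_k\}$$
runs in total. We have $n_kN_k\le129T$ in all cases:

- If $\hat V=0$, then $N_k\le17$, since $\delta_k>2/T$.
- If $n_k=1$, use $N_k\le T$.
- Otherwise, $n_k\le\min\{T,2T\delta_k/\hat V\}$ and $V\le2\hat V$.

Lemma 2 and (3) now give
$$\mathrm{DReg}\le\Omega(V)\Big[1+(k_*+2)\kappa_M+4\big(1+\log(C\log T)\big)+516\,k_*\big(1+\log(9^MT)\big)\Big].$$
The bracket is at most $C(M+\log T)\log T$. ∎

## C Proofs in Section 4.2

Write $\|x\|_G^2=x^\top Gx$. We use repeatedly that $\mathcal I_zz=\mathbf 1$.

**Lemma 3 (Centering).** *Let $\theta\ge0$ and $z=\mathsf c(\theta)$. Then:*

*(a) $z\ge\Lambda\mathbf 1$ and $|z|=|\theta|+\Lambda M$.*

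*(b) $H^2(\theta,z)\le\Lambda M$ and $\sum_i\log z_i\ge\sum_i\log\theta_i$.*

*(c) There is a function $\zeta$ with $\int\zeta^2p_z\le M/\Lambda$ and $\int\zeta p_u=\sum_iu_i/z_i$ for all $u\in\mathbb R^M$.*

*Proof.* The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity. Its stationarity condition is
$$\Lambda/z=\mathbf 1-\mathcal I_z\theta=\mathcal I_z(z-\theta).$$
Since $\mathcal I_z\theta\ge0$, we get $z\ge\Lambda\mathbf 1$. Pairing with $z$ completes (a). Pairing with $z-\theta$ gives
$$0\le\int\frac{(p_z-p_\theta)^2}{p_z}=\Lambda\Big(M-\sum_i\frac{\theta_i}{z_i}\Big)\le\Lambda M .$$
This bounds $H^2$. It also gives $\sum_i\theta_i/z_i\le M$, so (b) follows from the AM–GM inequality. For (c), take $\zeta=(p_z-p_\theta)/(\Lambda p_z)$. ∎

The next lemma is the main step. It replaces the best fixed classifier by a nearby comparator whose excess risk changes very little, in relative terms, between count vectors that are hard to distinguish.

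**Lemma 4 (Flat comparator).** *Let $S\ge0$ with $|S|=T$, and let $\epsilon\in(0,1]$. There are $a^+\in\mathbb R^M$ and*
$$0<W\le CM^6\log^2(MT)\,\epsilon^{-4}\,(1+T\omega(T))$$
*such that $F(u)=W+\langle a^+,u\rangle-\Phi(u)$ has the following properties.*

*(a) $F(u)\ge W$ for all $u\ge0$, and $F(S)\le3W$.*

*(b) $F(v)\le(1+\epsilon)F(u)$ whenever $u,v\ge0$ and $H^2(u,v)\le\Lambda M$.*

*Proof.* **Step 1: the modulus for count vectors.** For $u,v\ge0$ we claim that
$$J(u,v)\le\omega(T)\big(|u|+|v|+4TH^2(u,v)\big).\tag{4}$$
This is trivial if $u$ or $v$ is zero. Otherwise apply (1) to the random vector that equals $u/|u|$ or $v/|v|$ with probabilities proportional to $|u|$ and $|v|$. The left side of (1) is $2J(u,v)/(|u|+|v|)$. The information is at most the expected $\chi^2$ divergence of the posterior from the uniform law on the two alternatives, which is
$$\frac1{|u|+|v|}\int\frac{(p_u-p_v)^2}{p_u+p_v}\le\frac{2H^2(u,v)}{|u|+|v|}.$$
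This proves (4).

Let $z=\mathsf c(S)$, so that $|z|\le\bar T$. Put $W_0=1+6\bar T\omega(T)$. By (4),
$$J(u,v)\le W_0\quad\text{whenever }0\le u,v\le2z\text{ and }H^2(u,v)\le2\Lambda M.\tag{5}$$
Define $F_0(u)=\langle a(z),u\rangle-\Phi(u)$. It is nonnegative, convex, positively homogeneous and 1-Lipschitz in $\ell_1$, with $F_0(z)=0$. Put $\eta=\epsilon/4$, $L=\lceil\log_22\bar T\rceil$, $K=\lceil L/\eta\rceil$ and $W_1=(3+2LK)W_0$.

**Step 2: vectors below $z$.** Suppose that $u,v\ge0$, $u+v\le z$ and $H^2(u,v)\le\Lambda M$. We show that
$$F_0(v)\le(1+\eta)F_0(u)+W_1.\tag{6}$$
Let $x=v-u$. For $s\in[0,1]$ put
$$u_s=(1-s)z+su,\qquad f(s)=F_0(u_s),\qquad\phi(s)=F_0(u_s+x)-F_0(u_s).$$
The pair $(z-x,z+x)$ arises from $(2u,2v)$ by adding $z-u-v\ge0$. So (5) gives $\phi(0)\le F_0(z+x)+F_0(z-x)\le2W_0$.

Likewise, $(u_s,u_s+x)$ arises from $(u,v)$ by adding $u_s-u\ge0$. By (5) and then convexity,
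$$F_0(u_s+x)+F_0(u_s)\le2F_0(u_s+x/2)+2W_0\le F_0(u_{s-h}+x)+F_0(u_{s+h})+2W_0 .$$
Equivalently,
$$\phi(s)\le\phi(s-h)+\big[f(s+h)-2f(s)+f(s-h)\big]+2W_0 .$$
Let $s_j=1-2^{-j}$. Go from $s_{j-1}$ to $s_j$ in $K$ steps of size $h=2^{-j}/K$. The function $f$ is convex and nonnegative with $f(0)=0$, so it is nondecreasing. The brackets therefore telescope to at most $f(s_j+h)-f(s_j)$. This is at most $f(1)/K$, because $s_j+Kh=1$. Summing over $j=1,\dots,L$ gives
$$\phi(s_L)\le2W_0+\eta F_0(u)+2LKW_0 .$$
Since $|u_1-u_{s_L}|\le2^{-L}|z|\le\frac12$, we have $\phi(1)\le\phi(s_L)+1$. This proves (6).

**Step 3: all vectors.** Let $Z(u)=\sum_iu_i/z_i$, so that $u\le Z(u)z$ for $u\ge0$. Take any $u,v\ge0$ with $H^2(u,v)\le\Lambda M$. Dividing both by $1+Z(u)+Z(v)$ and applying (6) gives
$$F_0(v)\le(1+\eta)F_0(u)+W_1\big(1+Z(u)+Z(v)\big).\tag{7}$$
By Lemma 3(c), Cauchy–Schwarz and $p_u\le Z(u)p_z$,
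$$Z(v)-Z(u)=\int\zeta\,(p_v-p_u)\le H(u,v)\big(\sqrt{Z(u)}+\sqrt{Z(v)}\big).$$
Hence $\sqrt{Z(v)}\le\sqrt{Z(u)}+\sqrt{\Lambda M}$, and so
$$Z(v)\le(1+\eta)Z(u)+2\Lambda M/\eta .\tag{8}$$
Let $F_1=F_0+(W_1/\eta)Z$. Combining (7) and (8),
$$F_1(v)\le(1+4\eta)F_1(u)+5\Lambda MW_1/\eta^2 .$$
Take $a^+=a(z)+W_1/(\eta z)$ and $W=2\Lambda MW_1/\eta^3$, so that $F=W+F_1$. The additive term above is at most $4\eta W$, which proves (b).

Clearly $F\ge W$ on the orthant, and $F(z)=W+MW_1/\eta\le\frac32W$. Lemma 3(b) and part (b) then give $F(S)\le3W$. The bound on $W$ follows from $\Lambda M=10^4M^3$ and $\bar T=4\Lambda MT$. ∎

**Proof of Theorem 4.** Fix a round. Let $\mathbb E_y$ denote expectation given the past and $y_t=y$.

**Step 1: the estimator.** We have $\mathbb E_y\hat q=G^{-1}\mathcal I_ze_y=e_y-b$, with bias $b=\lambda z_y^{-2}G^{-1}e_y$. From $G\succeq\lambda\,\mathrm{diag}(z)^{-2}$ and $\sum_i(z_ip_i/p_z)^2\le1$ we get
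$$\|x/z\|_2\le\frac{\|x\|_G}{\sqrt\lambda}\ \text{ for all }x,\qquad\|\hat q\|_G\le\frac1{\sqrt\lambda},\qquad\|b\|_G\le\frac{\sqrt\lambda}{z_y}.\tag{9}$$
Since $p_y\le p_z/z_y$,
$$\mathbb E_y\|\hat q\|_G^2\le\frac{\mathrm{tr}(G^{-1}\mathcal I_z)}{z_y}\le\frac M{z_y}.\tag{10}$$
The vector $z$ is always a center. Lemma 3(c) and Cauchy–Schwarz therefore give
$$\Big|\sum_i b_i/z_i\Big|\le\sqrt{M/\Lambda}\,\|b\|_G\le0.1/z_y .\tag{11}$$

**Step 2: invariants.** By induction, $w\in[1,2]$ and $\|d\|_2\le0.01$ at the start of each round. Indeed, by (9), line 4 changes $d$ by at most $2/\lambda\le0.01$ in norm. So $\|d\|_2\le0.02$ at all times, and line 5 restores the bound $0.01$.

From $Gz=\mathbf 1+\lambda/z$ and $\langle Gz,\hat q\rangle=1$ we get
$$\langle\mathbf 1,\hat q\rangle=1-\lambda\langle\mathbf 1,\hat q/z\rangle\le1+\sqrt M .$$
Thus lines 4 and 5 each add at most $\Lambda M$ to $|\theta|$, and $\Lambda\le z_i\le\bar T$ throughout. It follows that $0\le B\le2M\log\bar T$, so $w\in[1,2]$ persists.

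**Step 3: progress.** Let $\Delta$ in front of a quantity denote its change in line 4. Then $\Delta d=w\hat q/z$ and
$$\Delta B=\langle\mathbf 1-4d,\Delta d\rangle-2\|\Delta d\|_2^2 .$$
By (9), $\|(e_y-b)/z\|_2\le2/z_y$. Together with (10) and (11), this gives
$$\mathbb E_y\Delta B\ge\frac w{z_y}(0.9-0.08-0.04)\ge\frac1{2z_y},\qquad|\Delta B|\le2\sqrt M\,\|\Delta d\|_2\le\|\hat q\|_G.\tag{12}$$
So the expected progress is of the same order $1/z_y$ as the bounds on bias and variance.

When line 5 is executed, the new progress is at least $\sum_i\log\theta_i$ by Lemma 3(b). Since $\log(1+d_i)\ge d_i-d_i^2$, the progress rises by at least $\|d\|_2^2>10^{-4}$.

**Step 4: smoothing.** Apply Lemma 4 with $S=\sum_tq_t$ and $\epsilon=10^{-5}\tau/M^2$. As in [15], smooth the potential. Let $\Psi(x)=\mathbb E_\xi F(x+\xi)$, using the current $G$. Since $\nabla\Phi(x)=a(x)$ almost everywhere,
$$\nabla\Psi(\theta)=a^+-\mathbb E_\xi\,a_t .\tag{13}$$

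Suppose that $\|d\|_2\le0.02$ and $\|x\|_G\le\sqrt M+1$. By (9), $\theta+x\ge0.8z$. Hence
$$H^2(\theta,\theta+x)\le\int p_x^2/p_z\le\|x\|_G^2\le\Lambda M ,$$
and $F(\theta+x)$ and $F(\theta)$ are within a factor $1+\epsilon$ of each other. We have $\|\xi\|_G\le\sqrt M$ and $\|w\hat q\|_G\le1$, so this covers all the points used below. In particular, $\pi_t$ is a probability vector.

In the coordinates $G^{1/2}x$, the function $\Psi$ is $F$ convolved twice with the unit cube, so it is $C^2$. Its first partial derivatives are averages of differences of two values of $F$. Its second partial derivatives are averages of second differences of four values. Along the segment from $\theta$ to $\theta+w\hat q$, they are therefore bounded by $2\epsilon F(\theta)$ and $4\epsilon F(\theta)$ respectively.

Also $F(\theta)\le2\Psi(\theta)$. So in these coordinates, the gradient and the Hessian both have norm at most $8M\epsilon\,\Psi(\theta)$ on the segment.

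**Step 5: the potential.** Let $\Xi=(1-\tau B)\Psi(\theta)\ge0$, and abbreviate $\Psi=\Psi(\theta)$. In line 4,
$$\Delta\Xi=\frac{\Delta\Psi}w-\tau\Psi\,\Delta B-\tau\,\Delta\Psi\,\Delta B .$$
Taylor's theorem, Step 4, (9), (10) and (12) give
$$\mathbb E_y\frac{\Delta\Psi}w\le\partial_y\Psi+8M\epsilon\Psi\,\frac{\sqrt\lambda+M}{z_y},\qquad\mathbb E_y|\Delta\Psi\,\Delta B|\le8M\epsilon\Psi\,\frac{2M}{z_y}.$$
Since $\sqrt\lambda+M+2\tau M\le12M$, the lower bound in (12) yields
$$\mathbb E_y\Delta\Xi\le\partial_y\Psi+\frac\Psi{z_y}\Big(96M^2\epsilon-\frac\tau2\Big)\le\partial_y\Psi.\tag{14}$$

In line 5, $\Psi(\theta)$ grows by a factor of at most $(1+\epsilon)^3$. One factor removes the old smoothing, one moves $\theta$ to $\mathsf c(\theta)$ by Lemmas 3(b) and 4(b), and one adds the new smoothing. By Step 3, $1-\tau B$ is multiplied by at most $1-10^{-4}\tau$. Since $3\epsilon\le10^{-4}\tau$, line 5 does not increase $\Xi$.

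Initially $\Xi\le(1+\epsilon)^2F(0)\le4W$. Summing (14) over the rounds and using (13),
$$0\le4W+\langle a^+,S\rangle-\sum_t\mathbb E\langle a_t,q_t\rangle .$$
By Lemma 4(a), $\langle a^+,S\rangle-\Phi(S)\le2W$, so $\mathrm{Reg}\le6W/T$. Substituting $1/\epsilon\le CM^3\log(MT)$ and $\omega(T)\le8r_T$ completes the proof. ∎

## D Proof in Section 5

**The instance.** Let $K=\lfloor M/2\rfloor$. Labels are pairs $(k,s)$ with $k\in\{1,\dots,K\}$ and $s=\pm1$. If $M$ is odd, add one label with the same losses as $(1,+1)$; the offline learner merges the two and the adversary ignores the extra one.

Let $\beta=512^h$ be the smallest power of $512$ with $\beta\ge512K^2$. For $\theta\in[-1/\beta,1/\beta]^K$ define
$$\ell(\theta;k,s)=\frac12+\frac12\sum_jA_{kj}\theta_j^2-s\theta_k,\qquad A_{kj}=\begin{cases}\beta&j<k,\\1&j=k,\\\beta^{-2}&j>k.\end{cases}$$
These values lie in $[0,1]$. The feature is $x=(y,U)$ with $U$ uniform on $[0,1]$, and the feedback reveals $y$. The class consists of classifiers $f_\theta$ that err exactly when $U\le\ell(\theta;y)$. Thus $\ell(\theta;\cdot)$ is the 0-1 risk vector of $f_\theta$. For a probability vector $\pi$ on $\{1,\dots,K\}$, write $\bar A_j=\sum_k\pi_kA_{kj}$.

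**Offline upper bound.** We analyze empirical minimization of $\ell$ by leave-one-out stability [22]. Draw $T+1$ labels, and let $\pi_k$ be the fraction whose first component is $k$. Let $\hat\theta$ minimize the total loss, and let $\hat\theta^{-i}$ minimize it without the label $y_i$. By exchangeability, the excess risk with $T$ samples is at most
$$\mathbb E\,\frac1{T+1}\sum_i\big[\ell(\hat\theta^{-i};y_i)-\ell(\hat\theta;y_i)\big].\tag{15}$$

The loss separates over coordinates. In coordinate $j$, the total loss has curvature $(T+1)\bar A_j$, and the loss of a label $(k,s)$ is Lipschitz with constant $G_{kj}=\mathbb 1\{j=k\}+A_{kj}/\beta$. By the first-order conditions, removing that label moves the minimizer by at most $G_{kj}/((T+1)\bar A_j)$. Since $G_{kj}^2\le2\cdot\mathbb 1\{j=k\}+2A_{kj}/\beta$, the random variable in (15) is at most
$$\frac2{T+1}\Big(\sum_j\frac{\pi_j}{\bar A_j}+\frac K\beta\Big).$$

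Call $j$ *heavy* if $\pi_j>\beta^{-1/2}\bar A_j$. A heavy $j$ has $\pi_j>\beta^{-5/2}$, and $\pi_j>\beta^{1/2}\pi_k$ for all $k>j$. Six heavy indices would force some $\pi_j>1$, so there are at most five. Each contributes at most $1$ to the sum, and the other indices contribute at most $K\beta^{-1/2}\le1$ together. Hence $r_T\le14/T$.

The same bound with $T$ labels gives $\Phi(q)-\mathbb E\Phi(\hat q_T)\le14/T$ for the empirical label distribution $\hat q_T$. This is the inequality $L_F(T)\le14$ used in Section 6.

**The adversary.** In *phase* $k$, put $\pi_j=\beta^{-4}$ for $j\ne k$ and the remaining mass on $k$. Then
$$\bar A_j\le\beta\ \ (j<k),\qquad\tfrac12\le\bar A_k\le2,\qquad\bar A_j\le2\beta^{-2}\ \ (j>k).$$
For $\|m\|_\infty\le\beta^{-5}$, define a label distribution by
$$q^{k,m}(j,s)=\tfrac12(\pi_j+s\bar A_jm_j).$$
Under it, $f_m$ is optimal and $f_\theta$ has excess risk $\frac12\sum_j\bar A_j(\theta_j-m_j)^2$.

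Use blocks indexed by $(e,k,i)$ in lexicographic order, with $1\le e\le E$, $1\le k\le K$ and $0\le i<h$. Block $(e,k,i)$ has length $n=\beta^{4e+8}512^i$. Start from $m=0$. At the start of the block, add $\pm\sigma$ to $m_k$ with an independent uniform sign, where $\sigma=1/(4\sqrt n)$. Use $q^{k,m}$ throughout the block.

The steps in each coordinate decay geometrically from $\beta^{-6}/4$, so $\|m\|_\infty\le\beta^{-5}$ always. The blocks have total length at most $\beta^{4E+10}$. Take $E=\lfloor(\log_\beta T-10)/4\rfloor$, and let $m^*$ be the final value of $m$. Fill the remaining rounds with $q^{1,m^*}$, on which no learner beats $f_{m^*}$.

**Online lower bound.** Fix a block and condition on the earlier signs. The two possible distributions have
$$H^2\le16\sigma^2=\frac1n,\qquad J=\frac12\bar A_k\sigma^2\ge\frac1{64n}.$$
By Lemma 1, the learner's expected total excess risk in the block is at least $1/512$.

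Now consider the comparator $f_{m^*}$. Let $n_j'$ be the length of the next block of phase $j$, with $n'_j=\infty$ if there is none. The later signs are independent, so $\mathbb E(m_j^*-m_j)^2\le1/(8n_j')$. The ratio $n/n'_j$ is at most $\beta^{-3}$ for $j<k$, at most $1/512$ for $j=k$, and at most $\beta$ for $j>k$. The comparator's expected total excess risk in the block is therefore at most
$$\frac1{16}\sum_j\bar A_j\frac n{n_j'}\le\frac1{16}\Big(\frac K{\beta^2}+\frac2{512}+\frac{2K}\beta\Big)<\frac1{1024}.$$

Each block thus adds at least $1/1024$ to the expected total regret. If $T\ge\beta^{28}$, then $E\ge\frac18\log_\beta T$, and there are $EKh\ge\frac K8\log_{512}T$ blocks. Some choice of signs therefore forces $\mathrm{Reg}\ge M\log T/(CT)$. Since $\beta\le M^{20}$, the condition $T\ge\beta^{28}$ holds for $T\ge M^C$. This proves Theorem 5. ∎
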